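# A short proof of the strong consistency of a kernel rule for spatially dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Younso, Kanaya and Azhari (2020) showed that a kernel rule which labels a site from the features of its neighbors is strongly consistent for arithmetically β-mixing random fields. We give a short, self-contained proof of their theorem. The excess risk is controlled by the error of the empirical measure on a finite partition, and this error is handled by a single martingale decomposition. No coupling, growing blocks, covering lemma or covariance estimate is needed. The bandwidth condition is unchanged, while the conditions on kernel regularity, joint densities and the mixing rate are removed.

**Keywords** Bayes rule, Kernel rule, Random field, Martingale difference, Strong consistency

## 1. Introduction

Spatial data often have gaps, as when a cloud hides some pixels of a satellite image. A hidden site must then be classified from what is seen around it. Younso [16] introduced a kernel rule for this purpose and proved its weak consistency; see [17] for related work on functional data. Strong consistency was established by Younso, Kanaya and Azhari [18, Theorem 4.1], whose proof builds on the estimates of [16]. For the neighboring problem of $L_1$ density estimation, see [5] in the independent case and [11,15] under dependence. The aim of this paper is a simpler proof of the theorem of [18].

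Let $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary random field, with features $X_{\mathbf i}\in\mathbb R^d$ and labels $Y_{\mathbf i}\in\{0,\dots,M\}$. Fix a set $\nu\subset\mathbb Z^N\setminus\{\mathbf 0\}$ of $l$ sites and put $\nu_{\mathbf i}=\mathbf i+\nu$. The features around $\mathbf i$ form the vector $X_{(\mathbf i)}=(X_{\mathbf i+\mathbf v})_{\mathbf v\in\nu}\in\mathbb R^{\tilde d}$, where $\tilde d=ld$.

For $\mathbf n=(n_1,\dots,n_N)$, let $\mathcal I_{\mathbf n}=\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_N\}$ and $\widehat{\mathbf n}=n_1\cdots n_N$. The notation $\mathbf n\to\infty$ means that $\min\mathbf n:=\min(n_1,\dots,n_N)\to\infty$, with no restriction on the ratios of the sides. The field is observed on a nonrandom set $\mathcal S_{\mathbf n}\subset\mathcal I_{\mathbf n}$. In [18] the set of missing sites stays bounded. We need only

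$$\operatorname{card}(\mathcal I_{\mathbf n}\setminus\mathcal S_{\mathbf n})=o(\widehat{\mathbf n}).\tag{1.1}$$

The training sites are $\mathcal J_{\mathbf n}=\{\mathbf i\in\mathcal S_{\mathbf n}:\nu_{\mathbf i}\subset\mathcal S_{\mathbf n}\}$. Given a probability density $K$ on $\mathbb R^{\tilde d}$ and positive bandwidths $b_{\mathbf n}\to0$, the kernel rule is

$$g_{\mathbf n}(x)=\arg\max_{0\le k\le M}\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\mathbb 1_{\{Y_{\mathbf i}=k\}}K\Big(\frac{x-X_{(\mathbf i)}}{b_{\mathbf n}}\Big),\tag{1.2}$$

with ties broken in any measurable way. A fixed rule $g$ has risk $L(g)=\mathbb P\{g(X_{(\mathbf 0)})\ne Y_{\mathbf 0}\}$. The smallest risk $L^*$ is attained by the Bayes rule $g^*(x)=\arg\max_k\mathbb P(Y_{\mathbf 0}=k\mid X_{(\mathbf 0)}=x)$. We write $L_{\mathbf n}=L(g_{\mathbf n})$ for the risk of (1.2) with the training data held fixed.

**Definition 1.1.** The rule $g_{\mathbf n}$ is *strongly consistent* if $L_{\mathbf n}\to L^*$ almost surely as $\mathbf n\to\infty$.

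**Remark 1.1.** In [18], $L_{\mathbf n}$ is written as the conditional error probability at a new site given the data. The proof there, through its formula (7.2), treats the test pair as an independent draw, which is the definition above. The test pair cannot instead be taken at a fixed missing site $\mathbf j$ of the same realization. For example, let the $X_{\mathbf i}$ be independent and uniform on $[0,1]$, let $\nu=\{\mathbf e\}$, and let $Y_{\mathbf i}=\mathbb 1_{\{X_{\mathbf i+2\mathbf e}>1/2\}}$. Then $L^*=1/2$, but once $\mathbf j+\mathbf e$ and $\mathbf j+2\mathbf e$ are observed, the error probability at $\mathbf j$ given the observations is $0$ or $1$.

## 2. Notation and general hypotheses

For two σ-fields $\mathcal A$ and $\mathcal B$, let

$$\beta(\mathcal A,\mathcal B)=\mathbb E\operatorname*{ess\,sup}_{A\in\mathcal A}|\mathbb P(A\mid\mathcal B)-\mathbb P(A)|.$$

This coefficient is nondecreasing in each argument. For $E\subset\mathbb Z^N$, put $\mathcal B(E)=\sigma((X_{\mathbf i},Y_{\mathbf i}):\mathbf i\in E)$. The hypotheses of [18] are the following.

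**Assumption 1.** For some $c>0$ and some closed ball $B$ of positive radius centered at $0$, one has $K\ge c\mathbb 1_B$ and $\int\sup_{u\in v+B}K(u)\,dv<\infty$.

**Assumption 2.** $X_{(\mathbf 0)}$ has a Lebesgue density $f$. The pairs $(X_{(\mathbf i)},X_{(\mathbf j)})$ with $\nu_{\mathbf i}\cap\nu_{\mathbf j}=\emptyset$ have densities $f_{\mathbf i,\mathbf j}$, and $|f_{\mathbf i,\mathbf j}(u,v)-f(u)f(v)|$ is uniformly bounded.

**Assumption 3.** There is a nonincreasing function $\varphi(t)=O(t^{-\theta})$, with $\theta>0$, such that $\beta(\mathcal B(E),\mathcal B(E'))\le\varphi(\operatorname{dist}(E,E'))$ for all finite $E,E'\subset\mathbb Z^N$.

We shall use less. Put $Z_{\mathbf i}=(X_{(\mathbf i)},Y_{\mathbf i})$. This is a strictly stationary field with values in $\mathcal Z=\mathbb R^{\tilde d}\times\{0,\dots,M\}$. Let $\prec$ be the strict lexicographic order on $\mathbb Z^N$, and define

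$$\psi(p)=\sup_E\ \beta\big(\sigma(Z_{\mathbf 0}),\sigma(Z_{\mathbf i}:\mathbf i\in E)\big),$$

where $E$ ranges over the finite subsets of $\{\mathbf i\prec\mathbf 0:\|\mathbf i\|\ge p\}$.

**Assumption 2′.** $X_{(\mathbf 0)}$ has a Lebesgue density $f$.

**Assumption 3′.** $\psi(p)\to0$ as $p\to\infty$.

Assumption 2 contains Assumption 2′. Let $r$ be the diameter of $\nu\cup\{\mathbf 0\}$. Since $Z_{\mathbf i}$ is $\mathcal B(\nu_{\mathbf i}\cup\{\mathbf i\})$-measurable, Assumption 3 gives $\psi(p)\le\varphi(p-r)$ for $p>r$, and so implies Assumption 3′.

We denote the law of $Z_{\mathbf 0}$ by $Q$, and the empirical measure over the whole rectangle, missing sites included, by

$$Q_{\mathbf n}=\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\delta_{Z_{\mathbf i}}.$$

For a function $h$ on $\mathcal Z$, let $\|h\|_1=\sum_k\int|h(x,k)|\,dx$. For $b>0$, a point $z=(u,y)\in\mathcal Z$ and a probability measure $P$ on $\mathcal Z$, set

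$$\kappa^b_z(x,k)=\mathbb 1_{\{k=y\}}\,b^{-\tilde d}K\Big(\frac{x-u}{b}\Big),\qquad T_bP=\int\kappa_z^b\,P(dz).$$

Note that $\|\kappa^b_z\|_1=1$. Because translation is continuous in $L_1$,

$$\omega(\delta):=\sup_{\|v\|_\infty\le\delta}\int|K(x-v)-K(x)|\,dx\to0\quad\text{as }\delta\to0 .$$

## 3. Preliminary lemmas

We use three textbook facts; see [1,12] for the first and [9] for the other two.

* *Azuma–Hoeffding inequality.* If $|\xi_j|\le1$ and $\mathbb E(\xi_j\mid\xi_1,\dots,\xi_{j-1})=0$ for $1\le j\le m$, then $\mathbb P(|\xi_1+\dots+\xi_m|>u)\le2e^{-u^2/(2m)}$ for all $u>0$.
* *Lévy's theorem.* If σ-fields $\mathcal G_m$ increase and generate $\mathcal G$, then $\mathbb P(A\mid\mathcal G_m)\to\mathbb P(A\mid\mathcal G)$ almost surely for each event $A$.
* *Birkhoff's theorem.* The averages of a bounded strictly stationary sequence converge almost surely, and the limit has the same mean as the sequence.

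The first lemma is an easy case of the ergodic theorem of Dunford [8] and Zygmund [19]. We include the usual argument by iteration.

**Lemma 3.1.** *If $(V_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ is strictly stationary with values in $[0,1]$, then*

$$\mathbb E\limsup_{\mathbf n\to\infty}\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}V_{\mathbf i}\le\mathbb EV_{\mathbf 0}.$$

*Proof.* The case $N=1$ is Birkhoff's theorem. For $N>1$, write $\mathbf n=(\mathbf n',n_N)$, and let $a_{\mathbf n'}(j)$ be the average of $V_{(\mathbf i',j)}$ over $\mathbf i'\in\mathcal I_{\mathbf n'}$. For each $m$, the sequence $W^m_j=\sup_{\min\mathbf n'\ge m}a_{\mathbf n'}(j)$, $j\in\mathbb Z$, is stationary. When $\min\mathbf n\ge m$, the average over $\mathcal I_{\mathbf n}$ is at most $n_N^{-1}\sum_{j=1}^{n_N}W_j^m$. By Birkhoff's theorem, the left side of the lemma is therefore at most $\mathbb EW^m_0$. As $m\to\infty$, this decreases to $\mathbb E\limsup_{\mathbf n'\to\infty}a_{\mathbf n'}(0)$, which is at most $\mathbb EV_{\mathbf 0}$ by induction on $N$. □

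The next lemma is the only place where mixing is used.

**Lemma 3.2.** *Suppose that Assumption 3′ holds. Let $\mathcal C_{\mathbf n}$ be nonrandom, nonempty, finite families of Borel subsets of $\mathcal Z$ with $\log\operatorname{card}(\mathcal C_{\mathbf n})=o(\widehat{\mathbf n})$. Then*

$$\Delta_{\mathbf n}:=\max_{A\in\mathcal C_{\mathbf n}}|Q_{\mathbf n}(A)-Q(A)|\to0\quad\text{almost surely as }\mathbf n\to\infty .$$

*Proof.* Fix an integer $p\ge1$. Let $U_{\mathbf i}=(Z_{\mathbf i+p\mathbf j})_{\mathbf j\prec\mathbf 0}$ be the past of the site $\mathbf i$ within its residue class modulo $p\mathbb Z^N$. For each $A$ in the countable family $\mathcal C=\bigcup_{\mathbf n}\mathcal C_{\mathbf n}$, stationarity provides one measurable function $h_A$, with values in $[0,1]$, such that $h_A(U_{\mathbf i})=\mathbb P(Z_{\mathbf i}\in A\mid U_{\mathbf i})$ almost surely for all $\mathbf i$. Put

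$$\xi_{\mathbf i}(A)=\mathbb 1_A(Z_{\mathbf i})-h_A(U_{\mathbf i}),\qquad V_{\mathbf i}=\sup_{A\in\mathcal C}|h_A(U_{\mathbf i})-Q(A)|.$$

The field $(V_{\mathbf i})$ is strictly stationary with values in $[0,1]$, and

$$\Delta_{\mathbf n}\le R_{\mathbf n}+\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}V_{\mathbf i},\qquad\text{where }R_{\mathbf n}=\max_{A\in\mathcal C_{\mathbf n}}\frac1{\widehat{\mathbf n}}\Big|\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\xi_{\mathbf i}(A)\Big|.\tag{3.1}$$

Consider $R_{\mathbf n}$ first. If $\mathbf i'\prec\mathbf i$ lie in the same residue class, then $Z_{\mathbf i'}$ and all coordinates of $U_{\mathbf i'}$ are coordinates of $U_{\mathbf i}$. So $\xi_{\mathbf i'}(A)$ is a function of $U_{\mathbf i}$, while $\mathbb E(\xi_{\mathbf i}(A)\mid U_{\mathbf i})=0$. Thus each of the $p^N$ classes, read in lexicographic order, contributes a sum of at most $\widehat{\mathbf n}$ martingale differences bounded by $1$.

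If $R_{\mathbf n}>\epsilon$, then for some $A\in\mathcal C_{\mathbf n}$ one of these sums exceeds $\epsilon\widehat{\mathbf n}/p^N$ in absolute value. The Azuma–Hoeffding inequality gives

$$\mathbb P(R_{\mathbf n}>\epsilon)\le2p^N\operatorname{card}(\mathcal C_{\mathbf n})\exp\Big(-\frac{\epsilon^2\widehat{\mathbf n}}{2p^{2N}}\Big).$$

Once $\min\mathbf n$ is large, this is at most $e^{-c\widehat{\mathbf n}}$ with $c=\epsilon^2/(4p^{2N})$. These bounds are summable over $\mathbf n$, because $\widehat{\mathbf n}\ge(n_1+\dots+n_N)/N$. By the Borel–Cantelli lemma, $R_{\mathbf n}\to0$ almost surely.

Next, enumerate the coordinates of $U_{\mathbf 0}$, and let $\mathcal G_m$ be generated by the first $m$ of them. Since $\mathcal C$ is countable, Lévy's theorem yields

$$V_{\mathbf 0}\le\liminf_{m\to\infty}\ \sup_{A\in\mathcal C}|\mathbb P(Z_{\mathbf 0}\in A\mid\mathcal G_m)-Q(A)|\quad\text{almost surely}.$$

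Each supremum has mean at most $\psi(p)$, so $\mathbb EV_{\mathbf 0}\le\psi(p)$ by Fatou's lemma.

Now (3.1) and Lemma 3.1 give $\mathbb E\limsup_{\mathbf n\to\infty}\Delta_{\mathbf n}\le\psi(p)$. The left side does not depend on $p$, so it is zero. □

The last lemma is deterministic. Given $b,t>0$, partition $\mathbb R^{\tilde d}$ by a grid of half-open cubes of side $b/t$. Let $C_1,\dots,C_s$ be the sets $H\times\{k\}$, where $H$ is a cube meeting $[-t,t]^{\tilde d}$ and $0\le k\le M$. Let $C_0$ be the rest of $\mathcal Z$. The family $\mathcal C(b,t)$ of all unions of the cells $C_0,\dots,C_s$ satisfies

$$\log_2\operatorname{card}\mathcal C(b,t)=s+1\le(M+1)(2t^2/b+2)^{\tilde d}+1.\tag{3.2}$$

**Lemma 3.3.** *For every probability measure $P$ on $\mathcal Z$,*

$$\|T_bP-T_bQ\|_1\le2\omega(1/t)+2\,\mathbb P(\|X_{(\mathbf 0)}\|_\infty>t)+2\max_{A\in\mathcal C(b,t)}|P(A)-Q(A)|.$$

*Proof.* Choose $z_j\in C_j$ for $1\le j\le s$. A change of variables shows that $\|\kappa^b_z-\kappa^b_{z_j}\|_1\le\omega(1/t)$ for all $z\in C_j$. Integrating cell by cell, we get

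$$\Big\|T_bP-\sum_{j=1}^sP(C_j)\kappa^b_{z_j}\Big\|_1\le\omega(1/t)+P(C_0),$$

and likewise for $Q$. Since $P(C_0)\le Q(C_0)+|P(C_0)-Q(C_0)|$, the triangle inequality gives

$$\|T_bP-T_bQ\|_1\le2\omega(1/t)+2Q(C_0)+\sum_{j=0}^s|P(C_j)-Q(C_j)|.$$

Here $Q(C_0)\le\mathbb P(\|X_{(\mathbf 0)}\|_\infty>t)$. The last sum equals $2(P(A)-Q(A))$, where $A$ is the union of the cells with $P(C_j)>Q(C_j)$. □

## 4. Main result

**Theorem 4.1.** *Let $K$ be any probability density on $\mathbb R^{\tilde d}$, and suppose that (1.1) and Assumptions 2′ and 3′ hold. If $b_{\mathbf n}\to0$ and $\widehat{\mathbf n}b_{\mathbf n}^{\tilde d}\to\infty$ as $\mathbf n\to\infty$, then*

$$L_{\mathbf n}\to L^*\quad\text{almost surely as }\mathbf n\to\infty .$$

*In particular, for these bandwidths the conclusion holds under Assumptions 1–3 with $\theta>2N$, which is Theorem 4.1 of [18].*

**Remark 4.1.** Assumption 3 places no restriction on the sizes of $E$ and $E'$. Bradley [2] showed that for $N\ge2$ such a condition forces a strictly stationary field to have a finite range of dependence. Our proof does not use this fact, and it also covers the usual weaker conditions. If the bound in Assumption 3 is multiplied by $\min(\operatorname{card}E,\operatorname{card}E')$, then $\psi(p)\le(l+1)\varphi(p-r)$, so Assumption 3′ still holds. For $N=1$, it holds for every absolutely regular stationary sequence, however slowly the sequence mixes.

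## 5. Comparison with earlier proofs

The only earlier proof of the theorem that we know is the one in [18]. It divides $\mathcal I_{\mathbf n}$ into blocks of side about $\widehat{\mathbf n}^{\gamma}$, with $1/\theta<\gamma<1/(2N)$, and makes the blocks independent by Berbee's coupling. It then applies a covering lemma for regular kernels and McDiarmid's inequality, which show that the stochastic error is close to its mean. Two further steps are referred to other sources. The bias is taken from [7]. The convergence of the mean, formula (7.14) of [18], relies on the arguments of [16], together with Ibragimov's covariance inequality and a summability lemma from [3].

Here we work in $L_1$ of Lebesgue measure, so the kernel needs no local normalization and the covering lemma disappears. Lemma 3.2 bounds the error itself, so no separate estimate of the mean is required. The gap $p$ stays fixed while $\mathbf n\to\infty$, so there are no exponents to balance. The only tools we add are the theorems of Lévy and Birkhoff.

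The individual ideas have precedents. The reduction of a kernel estimate to a partition with $o(\widehat{\mathbf n})$ cells is due to Devroye [5] for independent data, and inequality (6.1) below is the classical plug-in bound (see [6]). Centering at conditional expectations given the past and then applying the ergodic theorem was used for density estimation by Györfi [10]. Nobel and Dembo [14] used residue classes with a fixed gap to obtain uniform laws of large numbers without a mixing rate. Closest in spirit to Lemma 3.2 is the work of Marton and Shields [13] on empirical distributions of growing blocks of weak Bernoulli processes. Lexicographic conditioning is a standard device for random fields; see [4]. Our contribution is to combine these ideas into a direct proof.

## 6. Proof of Theorem 4.1

By Assumption 2′, the law $Q$ has the density $q(x,k)=f(x)\,\mathbb P(Y_{\mathbf 0}=k\mid X_{(\mathbf 0)}=x)$. Every rule $g$ therefore satisfies $L(g)=1-\int q(x,g(x))\,dx$. Write $b=b_{\mathbf n}$ and

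$$q_{\mathbf n}=\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\kappa^b_{Z_{\mathbf i}}.$$

By (1.2), the label $g_{\mathbf n}(x)$ maximizes $q_{\mathbf n}(x,\cdot)$. Hence, whenever $g_{\mathbf n}(x)\ne g^*(x)$,

$$\begin{aligned}q(x,g^*(x))-q(x,g_{\mathbf n}(x))&\le(q-q_{\mathbf n})(x,g^*(x))+(q_{\mathbf n}-q)(x,g_{\mathbf n}(x))\\&\le\sum_{k=0}^M|q_{\mathbf n}(x,k)-q(x,k)|.\end{aligned}$$

Integrating over $x$, we obtain

$$0\le L_{\mathbf n}-L^*\le\|q_{\mathbf n}-q\|_1.\tag{6.1}$$

It remains to show that each term on the right of

$$\|q_{\mathbf n}-q\|_1\le\|q_{\mathbf n}-T_bQ_{\mathbf n}\|_1+\|T_bQ_{\mathbf n}-T_bQ\|_1+\|T_bQ-q\|_1\tag{6.2}$$

tends to zero almost surely.

*First term.* If $\mathbf i\in\mathcal I_{\mathbf n}\setminus\mathcal J_{\mathbf n}$, then one of the $l+1$ sites of $\nu_{\mathbf i}\cup\{\mathbf i\}$ lies either in $\mathcal I_{\mathbf n}\setminus\mathcal S_{\mathbf n}$ or outside $\mathcal I_{\mathbf n}$. In the latter case, $\mathbf i$ is within distance $r$ of the complement of $\mathcal I_{\mathbf n}$. By (1.1),

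$$\|q_{\mathbf n}-T_bQ_{\mathbf n}\|_1=\frac{\operatorname{card}(\mathcal I_{\mathbf n}\setminus\mathcal J_{\mathbf n})}{\widehat{\mathbf n}}\le(l+1)\frac{\operatorname{card}(\mathcal I_{\mathbf n}\setminus\mathcal S_{\mathbf n})}{\widehat{\mathbf n}}+\frac{2r}{n_1}+\dots+\frac{2r}{n_N}\to0 .$$

*Second term.* Fix an integer $t\ge1$ and take $\mathcal C_{\mathbf n}=\mathcal C(b_{\mathbf n},t)$. By (3.2) and the bandwidth conditions, $\log\operatorname{card}(\mathcal C_{\mathbf n})=O(b_{\mathbf n}^{-\tilde d})=o(\widehat{\mathbf n})$. Lemma 3.2 and Lemma 3.3 with $P=Q_{\mathbf n}$ then give

$$\limsup_{\mathbf n\to\infty}\|T_bQ_{\mathbf n}-T_bQ\|_1\le2\omega(1/t)+2\,\mathbb P(\|X_{(\mathbf 0)}\|_\infty>t)\quad\text{almost surely}.$$

Letting $t\to\infty$ through the integers shows that the left side is zero almost surely.

*Third term.* Since $b_{\mathbf n}\to0$, continuity of translation in $L_1$ and dominated convergence give

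$$\|T_bQ-q\|_1\le\int K(v)\,\|q(\cdot-bv,\cdot)-q\|_1\,dv\to0 .$$

By (6.1) and (6.2), $L_{\mathbf n}\to L^*$ almost surely. □
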